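\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{$\boldsymbol{\mathcal{H}}$\!\!}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hy}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent$\blacktriangleright$ \emph{#1}\ }

\title{A Short Route to the Convergence of\\ Biased Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louzi proved that biased stochastic gradient descent (SGD) converges almost surely to a single stationary point on a coercive {\L}ojasiewicz landscape with H\"older gradient. His proof passes through weak convergence, a description of the accumulation points and function-value convergence rates. We give short, self-contained proofs of all four results. Single-point convergence follows from one second moment bound and the inequality of arithmetic and geometric means, with no use of rates or time windows. The argument also allows a larger class of learning rates.
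\end{abstract}

\section*{Introduction}

Machine learning models are commonly trained by a single run of SGD on a nonconvex loss landscape $F$. It is therefore natural to ask what happens along almost every trajectory $(\theta_n)_{n\geq0}$. In the terminology of~\cite{Lou24}, one asks whether $\nabla F(\theta_n)$ vanishes (weak convergence), whether $F(\theta_n)$ has a limit (function-value convergence), and whether $\theta_n$ tends to a stationary point (global convergence).

The last question is the hardest. For deterministic descent methods it is answered by the {\L}ojasiewicz inequality, which turns the decrease of $F$ into a bound on the length of the trajectory~\cite{AMA05,AB09}. Noise obstructs this argument: the function values may oscillate around their limit, and that limit depends on the whole future of the process.

Several ways around this are known for Lipschitz or locally Lipschitz gradients. \cite{Tad15} obtains global convergence, with rates, under an almost sure condition on weighted sums of the noise. \cite{DK24} uses moment estimates near each critical level and controls separately the excursions below it. \cite{QMM24,QMLM24} group the iterations into time windows, over which an approximate descent property holds. \cite{Lou24} treats H\"older gradients and biased oracles. It first derives function-value rates by means of final hitting times, and then inserts them into a Lyapunov argument in expectation.

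We work in the setting of~\cite{Lou24} and obtain its results as follows.
\begin{itemize}
\item Theorems~\ref{thm:weak} and~\ref{thm:acc} are \cite[Theorems~1.5 and~1.7]{Lou24}. Weak convergence is reduced to the single inequality~\eqref{eq:weak}.
\item Theorem~\ref{thm:rate} contains the rates of \cite[Theorem~1.17]{Lou24}. It comes from summing the descent inequality against deterministic weights.
\item Theorem~\ref{thm:global}, our main target, contains the global convergence result \cite[Theorem~1.23]{Lou24}. Its proof does not use Theorem~\ref{thm:rate} and treats all exponents and learning rates at once.
\end{itemize}
Beyond elementary analysis and integration theory, we use only Doob's convergence theorems for nonnegative supermartingales and $L^2$-bounded martingales.

Section~\ref{sec:SGD} states the assumptions and results and compares them with earlier work. Sections~\ref{sec:cv}--\ref{sec:global} contain the proofs.

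\section{Stochastic Gradient Descent}\label{sec:SGD}

Let $F\colon\R^m\to\R$ be the function to minimize and $g\colon\R^d\times\R^m\to\R^m$ a Borel gradient oracle. Let $(X_n)_{n\geq1}$ be independent copies of an $\R^d$-valued random variable $X$, and let $\theta_0\in L^2(\P)$ be independent of them. Given deterministic learning rates $\gamma_n>0$, we study
\begin{equation}\label{eq:SGD}
\theta_n=\theta_{n-1}-\gamma_ng(X_n,\theta_{n-1}),\quad n\geq1.\tag{SGD}
\end{equation}
We write $b(\theta)=\E[g(X,\theta)]$ and $t_n=\gamma_1+\dots+\gamma_n$, with $t_0=0$. Assumptions \Hy{h:F}--\ref{h:Loj} below are those of~\cite{Lou24}.

\begin{assumption}\label{h:F}
$F$ is differentiable, $\inf F>-\infty$, and there are $L>0$ and $\alpha\in(0,1]$ with $\|\nabla F(\theta')-\nabla F(\theta)\|\leq L\|\theta'-\theta\|^\alpha$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}\label{h:g}
For some $C_0>0$ and $0<\kappa\leq c$, and all $\theta$,
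\[
\E[\|g(X,\theta)\|^2]\leq C_0(F(\theta)-\inf F+1),\quad
b(\theta)^\top\nabla F(\theta)\geq\kappa\|\nabla F(\theta)\|^2,\quad
\|b(\theta)\|\leq c\|\nabla F(\theta)\|.
\]
\end{assumption}

\begin{assumption}\label{h:gamma}
$\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^{1+\alpha}<\infty$.
\end{assumption}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:weak}
Assume \Hy{h:F}--\ref{h:gamma}. There is $F_\star\in L^1(\P)$ such that, almost surely, $F(\theta_n)\to F_\star$ and $\nabla F(\theta_n)\to0$.
\end{theorem}

\cite{BT00,LM22,Lou24} prove weak convergence by contradiction, from infinitely many crossings of an interval by the gradient norm. \cite{DK24} argues by contradiction on disjoint time intervals. We bound $\|\nabla F(\theta_n)\|$ directly, by comparing $\theta_n$ with the next iterate whose gradient is small. Such a comparison is familiar from the analysis of trust-region methods~\cite[Chapter~4]{NW06}.

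\begin{assumption}\label{h:coercive}
$F(\theta)\to\infty$ as $\|\theta\|\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:acc}
Assume \Hy{h:F}--\ref{h:coercive}. Almost surely, $(\theta_n)_{n\geq0}$ is bounded, and its accumulation points form a nonempty, compact and connected set $\mathcal{A}$ on which $\nabla F=0$ and $F=F_\star$. If $F$ has at most countably many stationary points, then $\theta_n$ converges almost surely to one of them.
\end{theorem}

\subsection{Convergence Rate Analysis}

\begin{assumption}\label{h:Loj}
For each stationary point $y$ of $F$, there are $\beta\in(0,1)$ and $\zeta>0$ such that
\begin{equation}\label{eq:Loj}
|F(\theta)-F(y)|^\beta\leq\zeta\|\nabla F(\theta)\|\quad\text{for all $\theta$ in a neighborhood of $y$.}
\end{equation}
\end{assumption}

Let $\ell\in(\inf F,\infty]$. We call $(\beta,\zeta)\in(0,1]\times(0,\infty)$ \emph{admissible at level $\ell$} if \eqref{eq:Loj} holds with this pair at every stationary point $y$ such that $F(y)\leq\ell$. Such pairs exist by a standard compactness argument; compare \cite[Lemma~1]{AB09} and \cite[Proposition~1.11]{Lou24}.

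\begin{proposition}\label{prp:adm}
Assume \Hy{h:F}, \Hy{h:coercive} and \Hy{h:Loj}. The pair $(1,1)$ is admissible at level $\infty$. At a finite level, $(\beta,1)$ is admissible for every $\beta<1$ close enough to $1$.
\end{proposition}

\begin{assumption}\label{h:reg}
\textbf{(i)} $\gamma_n^{-1}\ln(\gamma_{n-1}/\gamma_n)\to1/\gamma_\star$ for some $\gamma_\star\in(0,\infty]$.
\textbf{(ii)} $\gamma_n=\mathrm{O}(t_n^{-\rho})$ for some $\rho>1/\alpha$.
\end{assumption}

These are parts (i) and (iii) of \cite[$\mathcal{H}6$]{Lou24}, whose case (i)a corresponds to $\gamma_\star=\infty$.

\begin{theorem}\label{thm:rate}
Assume \Hy{h:F}--\ref{h:reg}.
\begin{enumerate}[\bf(i)]
\item Let $(\beta,\zeta)$ be admissible at level $\ell$. If $\beta\leq\frac12$, suppose $\kappa\gamma_\star>\zeta^{1/\beta}(\alpha\vee\frac12)$. Set
\[
u_n=\begin{cases}
\gamma_n^{\alpha\wedge\frac12},&\beta\leq\frac12,\\
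t_n^{-r},\quad r=\frac1{2\beta-1}\wedge(\alpha\rho-1)\wedge\frac\rho2,&\beta>\frac12.
\end{cases}
\]
For every $\delta\in(0,1)$, there is $C_\delta>0$ such that
\[
\P\big(F_\star\leq\ell,\ F(\theta_n)-F_\star>C_\delta u_n\big)\leq\delta,\quad n\geq1.
\]
\item Suppose $F$ is globally {\L}ojasiewicz, that is, $(F-\inf F)^\beta\leq\zeta\|\nabla F\|$ on $\R^m$ for some $\beta\in(0,1)$ and $\zeta>0$. Then $\beta=\frac\alpha{1+\alpha}$. If $\beta=\frac12$ and $\kappa\gamma_\star>\zeta^2$, there is $C>0$ such that
\[
\P\big(F(\theta_n)-\inf F>C\gamma_n/\delta\big)\leq\delta,\quad n\geq1,\ \delta\in(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This gives all three parts of \cite[Theorem~1.17]{Lou24}. For its part (i), choose a finite $\ell_\delta$ with $\P(F_\star>\ell_\delta)\leq\delta/2$, and apply (i) with $\delta/2$ to any pair admissible at that level. For each $n$, with probability at least $1-\delta$, we then have both $\mathcal{A}\subset\{F\leq\ell_\delta\}$ and $F(\theta_n)-F_\star\leq C_{\delta/2}u_n$. For its part (ii), take $\ell=\infty$ and $\zeta=1$. In both cases our exponent $r$ has $\frac\rho2$ where~\cite{Lou24} has $\frac{\rho-1}2$. Its part (iii) concerns globally {\L}ojasiewicz landscapes with $\beta\in(\frac\alpha{1+\alpha},1)\cup\{\frac12\}$. By (ii), this forces $\alpha=1$ and $\beta=\frac12$, and the two statements then coincide. For Lipschitz gradients, the obstruction to $\beta>\frac12$ is noted in \cite[Lemma~4.9]{Weg26}.
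\end{remark}

\subsection{Global Convergence Analysis}

\begin{theorem}\label{thm:global}
Assume \Hy{h:F}--\ref{h:Loj}, and that $\gamma_n=\mathrm{O}(t_n^{-\rho})$ for some $\rho>2/\alpha$. Almost surely, $\sum_n\gamma_n\|\nabla F(\theta_{n-1})\|<\infty$, and $\theta_n$ converges to a point $\theta_\star$ with $\nabla F(\theta_\star)=0$ and $F(\theta_\star)=F_\star$.
\end{theorem}

\cite[Theorem~1.23]{Lou24} requires in addition \Hy{h:reg}(i), $\rho>3$, $\gamma_n=\Theta(n^{-s})$, and a lower bound on $\gamma_\star$ if $s=1$. For $\gamma_n=\Theta(n^{-s})$, it covers $\frac34\vee\frac2{2+\alpha}<s\leq1$, whereas Theorem~\ref{thm:global} covers $\frac2{2+\alpha}<s\leq1$. When $\alpha=1$, this is the range $s>\frac23$ found in~\cite{DK24,QMM24}. Those two works also handle momentum and dispense with coercivity in different ways, which we do not attempt.

The closest arguments are those of~\cite{LMQ23,QMLM24,Lou24}, to which we owe the idea of correcting the function value by the tail of the errors. \cite[Theorem~1]{QMLM24} assumes summable nonnegative errors whose tails satisfy a condition like~\eqref{eq:Tsum}, and reaches SGD through time windows. \cite{Lou24} keeps the signed errors, but takes the expectation of the corrected value and bounds it with the rate theorem. We keep the signed errors and apply the {\L}ojasiewicz inequality along each path to the remaining dissipation $\sum_{k\geq n}\gamma_{k+1}\|\nabla F(\theta_k)\|^2$, as is done for evolution equations in~\cite{FS00,HT01}. This quantity is nonnegative and nonincreasing by definition, so the sign of $F(\theta_n)-F_\star$ plays no role. Only the error tail is estimated in expectation, and that estimate involves neither $F_\star$ nor any hitting time.

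\section{Convergence Analysis Proofs}\label{sec:cv}

From now on \Hy{h:F}--\ref{h:gamma} hold, and $\E_n$ denotes expectation given $\theta_0,X_1,\dots,X_n$. The letter $C$ stands for deterministic constants that do not depend on the iteration indices. Set
\begin{gather*}
g_n=g(X_n,\theta_{n-1}),\qquad\xi_n=g_n-b(\theta_{n-1}),\qquad M_n=\sum_{k=1}^n\gamma_k\xi_k,\\
G_n=\|\nabla F(\theta_n)\|,\qquad R_n=\kappa\sum_{k\geq n}\gamma_{k+1}G_k^2.
\end{gather*}
By \eqref{eq:SGD}, \Hy{h:g} and the descent lemma (Lemma~\ref{lmm:Holder}(i)),
\begin{align}
\|\theta_k-\theta_n\|&\leq c\sum_{j=n}^{k-1}\gamma_{j+1}G_j+\|M_k-M_n\|,\quad k\geq n,\label{eq:move}\\
F(\theta_n)&\leq F(\theta_{n-1})-\kappa\gamma_nG_{n-1}^2+\varepsilon_n,\label{eq:descent}
\end{align}
where
\[
\varepsilon_n=-\gamma_n\nabla F(\theta_{n-1})^\top\xi_n+L\gamma_n^{1+\alpha}\|g_n\|^{1+\alpha}.
\]
The first lemma is the classical argument of~\cite{RS71}, used for H\"older gradients in~\cite{Lei20,Lou24}.

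\begin{lemma}\label{lmm:basic}
Almost surely, $F(\theta_n)$ converges to some $F_\star\in L^1(\P)$ and $M_n$ converges. Moreover, $\E[R_0]<\infty$ and $\sup_n\E[\|g_n\|^2]<\infty$.
\end{lemma}

\begin{proof}
Let $V_n=F(\theta_n)-\inf F+1$. Then $\E[V_0]<\infty$, by Lemma~\ref{lmm:Holder}(i) and $\theta_0\in L^2(\P)$. Integrate \eqref{eq:descent} over $X_n$ with $\theta_{n-1}$ fixed. Using \Hy{h:g} and $x^{1+\alpha}\leq1+x^2$, we get
\[
\E_{n-1}[V_n]\leq(1+C\gamma_n^{1+\alpha})V_{n-1}-\kappa\gamma_nG_{n-1}^2.
\]
The products $\pi_n=\prod_{k>n}(1+C\gamma_k^{1+\alpha})$ are finite and decrease to $1$, and
\[
\E_{n-1}[\pi_nV_n]\leq\pi_{n-1}V_{n-1}-\kappa\gamma_nG_{n-1}^2.
\]
Thus $(\pi_nV_n)$ is a nonnegative supermartingale, and converges almost surely to an integrable limit. Taking expectations and summing bounds both $\E[V_n]$ and $\E[R_0]$ by $\pi_0\E[V_0]$. Hence $\E[\|\xi_n\|^2]\leq\E[\|g_n\|^2]\leq C$. Since $\sum_n\gamma_n^2<\infty$, the martingale $(M_n)$ is bounded in $L^2(\P)$ and converges.
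\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
It remains to show that $G_n\to0$. Fix a path on which $R_0<\infty$ and $M_n$ converges, and let $\eta>0$. Since $\sum_n\gamma_n=\infty$, there is a first index $k(n)\geq n$ with $G_{k(n)}\leq\eta$. For $n\leq j<k(n)$ we have $G_j\leq G_j^2/\eta$. So \Hy{h:F} and \eqref{eq:move} give
\begin{equation}\label{eq:weak}
G_n\leq\eta+L\Big(\frac{cR_n}{\kappa\eta}+\|M_{k(n)}-M_n\|\Big)^\alpha.
\end{equation}
The right hand side tends to $\eta$, which is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Almost surely, $F(\theta_n)$ is bounded, hence so is $\theta_n$ by \Hy{h:coercive}. Thus $\mathcal{A}$ is nonempty and compact, and $\operatorname{dist}(\theta_n,\mathcal{A})\to0$. Theorem~\ref{thm:weak} and continuity give $\nabla F=0$ and $F=F_\star$ on $\mathcal{A}$.

For connectedness we recall Ostrowski's argument. Suppose $\mathcal{A}$ splits into two nonempty compact sets at distance $3\eta>0$. For large $n$, $\operatorname{dist}(\theta_n,\mathcal{A})<\eta$, and $\|\theta_{n+1}-\theta_n\|<\eta$ by \eqref{eq:move}. The sequence then stays within $\eta$ of one of the two sets, and cannot accumulate on the other, a contradiction.

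Finally, if $\mathcal{A}$ contains two distinct points, the distance to one of them maps $\mathcal{A}$ onto a nondegenerate interval. So an at most countable $\mathcal{A}$ is a single point, to which $\theta_n$ converges.
\end{proof}

Sections~\ref{sec:rate} and~\ref{sec:global} need one more estimate. Let
\[
\Omega_h=\Big\{\sup_{n\geq0}F(\theta_n)\leq h\Big\},\quad h>\inf F.
\]
By Lemma~\ref{lmm:basic}, $\P(\Omega_h)\to1$ as $h\to\infty$.

\begin{lemma}\label{lmm:noise}
There is $C_h>0$ such that, for every finite set $I$ of positive integers and all deterministic weights $w_k\geq0$,
\[
\E\Big[\one_{\Omega_h}\Big|\sum_{k\in I}w_k\varepsilon_k\Big|\Big]\leq C_h\Big(\max_{k\in I}w_k\gamma_k^{1/2}+\sum_{k\in I}w_k\gamma_k^{1+\alpha}\Big).
\]
\end{lemma}

\begin{proof}
Let $D_k=\one_{F(\theta_{k-1})\leq h}\nabla F(\theta_{k-1})^\top\xi_k$. By \Hy{h:g}, $\E_{k-1}[D_k^2]\leq C_hG_{k-1}^2$. The $D_k$ are thus square integrable martingale increments, and by orthogonality
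\[
\E\Big[\Big(\sum_{k\in I}w_k\gamma_kD_k\Big)^2\Big]\leq C_h\sum_{k\in I}w_k^2\gamma_k^2\E[G_{k-1}^2]\leq\frac{C_h}\kappa\,\E[R_0]\max_{k\in I}w_k^2\gamma_k.
\]
On $\Omega_h$, $\varepsilon_k=-\gamma_kD_k+L\gamma_k^{1+\alpha}\|g_k\|^{1+\alpha}$. Conclude by the Cauchy--Schwarz inequality and $\sup_k\E[\|g_k\|^{1+\alpha}]<\infty$.
\end{proof}

\section{Convergence Rate Proofs}\label{sec:rate}

We first transfer the {\L}ojasiewicz inequality to the trajectory. Write $Z_n=F(\theta_n)-F_\star$.

\begin{proof}[Proof of Proposition~\ref{prp:adm}]
Let \eqref{eq:Loj} hold with parameters $(\beta_y,\zeta_y)$ on an open neighborhood $\mathcal{V}_y$ of the stationary point $y$. It forces $F(z)=F(y)$ at every stationary $z\in\mathcal{V}_y$. If $\beta>\beta_y$, then near such a point $z$,
\[
|F(\theta)-F(z)|^\beta\leq\zeta_y|F(\theta)-F(z)|^{\beta-\beta_y}\|\nabla F(\theta)\|\leq\|\nabla F(\theta)\|.
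\]
Taking $\beta=1$ proves the first claim. For finite $\ell$, the compact set $\{\nabla F=0,\,F\leq\ell\}$ is covered by finitely many $\mathcal{V}_y$. Any $\beta<1$ exceeding the corresponding $\beta_y$ will do.
\end{proof}

\begin{lemma}\label{lmm:path}
Assume \Hy{h:coercive} and let $(\beta,\zeta)$ be admissible at level $\ell$. Almost surely on $\{F_\star\leq\ell\}$, we have $|Z_n|^\beta\leq\zeta G_n$ for all large $n$.
\end{lemma}

\begin{proof}
Otherwise, by Theorem~\ref{thm:acc}, the iterates violating the inequality accumulate at a stationary point $y$ with $F(y)=F_\star\leq\ell$. This contradicts \eqref{eq:Loj} at $y$.
\end{proof}

The rates now follow by the classical method of integrating factors, used for SGD for instance in~\cite{LY22}. We apply it path by path, so that the finitely many indices at which Lemma~\ref{lmm:path} fails contribute only a finite random constant.

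\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textbf{(i)} Let $(w_n)_{n\geq0}$ be deterministic, nonnegative and increasing. Multiply \eqref{eq:descent} by $w_n$ and sum to get
\begin{equation}\label{eq:weighted}
w_nZ_n\leq w_0Z_0+\sum_{k=1}^nB_k+\sum_{k=1}^nw_k\varepsilon_k,\qquad
B_k=(w_k-w_{k-1})|Z_{k-1}|-\kappa\gamma_kw_kG_{k-1}^2.
\end{equation}
We shall choose the weights so that
\begin{gather}
K\coloneqq\sup_{n\geq1}\frac{w_0Z_0+\sum_{k=1}^nB_k}{w_nu_n}<\infty\quad\text{almost surely on }\{F_\star\leq\ell\},\label{eq:goal1}\\
\max_{1\leq k\leq n}w_k\gamma_k^{1/2}+\sum_{k=1}^nw_k\gamma_k^{1+\alpha}\leq Cw_nu_n,\quad n\geq1.\label{eq:goal2}
\end{gather}
This suffices. Indeed, \eqref{eq:weighted}, Lemma~\ref{lmm:noise} and Markov's inequality then give
\[
\P(F_\star\leq\ell,\ Z_n>2xu_n)\leq\P(F_\star\leq\ell,\ K>x)+\P(\Omega_h^c)+C_h/x,\quad x>0.
\]
The right hand side does not depend on $n$, and is at most $\delta$ if we take first $h$ and then $x$ large.

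\step{Case 1. $\beta\leq\frac12$.}
Take $w_n=\mathrm{e}^{\mu t_n}$ with $\mu=\kappa\zeta^{-1/\beta}$. By assumption, there is $\nu>0$ with $(\alpha\vee\frac12)/\gamma_\star<\mu-\nu$. For $a\in\{\alpha,\frac12\}$, \Hy{h:reg}(i) shows that $\gamma_n^a\mathrm{e}^{(\mu-\nu)t_n}$ is eventually nondecreasing. Hence
\[
w_k\gamma_k^a\leq Cw_n\gamma_n^a\mathrm{e}^{-\nu(t_n-t_k)},\quad1\leq k\leq n.
\]
As $(\gamma_k)$ is bounded, $\sum_{k=1}^n\gamma_k\mathrm{e}^{\nu t_k}\leq C\int_0^{t_n}\mathrm{e}^{\nu x}\,\mathrm{d}x\leq C\mathrm{e}^{\nu t_n}$. Therefore
\begin{equation}\label{eq:exp}
\max_{1\leq k\leq n}w_k\gamma_k^{1/2}\leq Cw_n\gamma_n^{1/2},\qquad\sum_{k=1}^nw_k\gamma_k^{1+\alpha}\leq Cw_n\gamma_n^\alpha.
\end{equation}
This gives \eqref{eq:goal2}, and in particular $\inf_nw_nu_n>0$. Almost surely on $\{F_\star\leq\ell\}$, for large $k$, we have $G_{k-1}\leq1$ and so $\mu|Z_{k-1}|\leq\kappa G_{k-1}^{1/\beta}\leq\kappa G_{k-1}^2$ by Lemma~\ref{lmm:path}. Since $w_k-w_{k-1}\leq\mu\gamma_kw_k$, it follows that $B_k\leq0$ for large $k$, whence \eqref{eq:goal1}.

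\step{Case 2. $\beta>\frac12$.}
Take $w_n=t_n^p$, where $p=q+\rho$ and $q=\frac1{2\beta-1}$. Note that $\sum_{k=1}^n\gamma_kt_k^a\leq t_n^{a+1}$ for $a\geq0$. By \Hy{h:reg}(ii), the left hand side of \eqref{eq:goal2} is thus at most $C(t_n^{p-\rho/2}+t_n^{p+1-\alpha\rho})\leq Ct_n^{p-r}$, as required.

Next, $w_k-w_{k-1}\leq p\gamma_kt_k^{p-1}$. By Lemma~\ref{lmm:path}, almost surely on $\{F_\star\leq\ell\}$ and for large $k$,
\[
B_k\leq\gamma_kt_k^{p-1}|Z_{k-1}|\big(p-\kappa\zeta^{-2}t_k|Z_{k-1}|^{1/q}\big)\leq C\gamma_kt_k^{p-1-q},
\]
because the bracket is negative unless $|Z_{k-1}|\leq Ct_k^{-q}$. These bounds sum over $k\leq n$ to at most $Ct_n^{p-q}\leq Cw_nu_n$. As $w_nu_n\to\infty$, \eqref{eq:goal1} follows.

\medskip\noindent\textbf{(ii)}
By continuity and coercivity, $F-\inf F$ takes every positive value. Lemma~\ref{lmm:Holder}(ii) therefore gives $x^\beta\leq Cx^{\alpha/(1+\alpha)}$ for all $x>0$, so $\beta=\frac\alpha{1+\alpha}$.

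Let $\beta=\frac12$, so that $\alpha=1$. Since $G_n\to0$, we have $F_\star=\inf F$ and $Z_n\geq0$. With the weights of Case~1, $B_k\leq0$ now holds for every $k$. By Lemma~\ref{lmm:basic}, $G_{k-1}$ and $\xi_k$ are square integrable, so the first term of $\varepsilon_k$ is centered and $\E[\varepsilon_k]\leq C\gamma_k^2$. Taking expectations in \eqref{eq:weighted} and using \eqref{eq:exp} yields $\E[Z_n]\leq C\gamma_n$. Markov's inequality concludes.
\end{proof}

\section{Global Convergence Proofs}\label{sec:global}

From Section~\ref{sec:rate} we use only Proposition~\ref{prp:adm} and Lemma~\ref{lmm:path}.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
It suffices to argue on $\Omega_h$ for each integer $h>\inf F$. Since $\rho>2/\alpha\geq2$, the number $r_0=\frac\rho2\wedge(\alpha\rho-1)$ exceeds $1$. By Proposition~\ref{prp:adm}, we can fix $\beta\in(1/r_0,1)$ such that $(\beta,1)$ is admissible at level $h$.

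\step{Step 1. The error tail.}
For $n\geq1$, let $T_n=\liminf_{N\to\infty}|\sum_{k=n+1}^N\varepsilon_k|$. By Fatou's lemma and Lemma~\ref{lmm:noise} with unit weights,
\[
\E[\one_{\Omega_h}T_n]\leq C_h\Big(\sup_{k>n}\gamma_k^{1/2}+\sum_{k>n}\gamma_k^{1+\alpha}\Big)
\leq C_h\Big(t_n^{-\rho/2}+\int_{t_n}^\infty x^{-\alpha\rho}\,\mathrm{d}x\Big)\leq C_ht_n^{-r_0}.
\]
Jensen's inequality gives $\E[\one_{\Omega_h}T_n^\beta]\leq C_ht_n^{-r_0\beta}$. Since $t_{n+1}/t_n$ is bounded and $r_0\beta>1$, we have $\sum_{n\geq1}\gamma_{n+1}t_n^{-r_0\beta}\leq C\int_{t_1}^\infty x^{-r_0\beta}\,\mathrm{d}x<\infty$. Hence
\begin{equation}\label{eq:Tsum}
\sum_{n\geq1}\gamma_{n+1}T_n^\beta<\infty\quad\text{almost surely on }\Omega_h.
\end{equation}

\step{Step 2. Summability of $(\gamma_{n+1}G_n)$.}
Summing \eqref{eq:descent} from $n+1$ to $N$ and letting $N\to\infty$ gives $R_n\leq Z_n+T_n$. By Lemma~\ref{lmm:path}, almost surely on $\Omega_h$ and for large $n$,
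\[
R_n^\beta\leq|Z_n|^\beta+T_n^\beta\leq G_n+T_n^\beta.
\]
If $R_n>0$, the inequality of arithmetic and geometric means yields
\[
2G_n\leq\frac{G_n^2}{R_n^\beta}+R_n^\beta\leq\frac{G_n^2}{R_n^\beta}+G_n+T_n^\beta.
\]
Subtract $G_n$, multiply by $\gamma_{n+1}$ and use $\kappa\gamma_{n+1}G_n^2=R_n-R_{n+1}$ to obtain
\[
\gamma_{n+1}G_n\leq\frac1\kappa\int_{R_{n+1}}^{R_n}\frac{\mathrm{d}x}{x^\beta}+\gamma_{n+1}T_n^\beta.
\]
This also holds if $R_n=0$, since then $G_n=0$. The integrals sum to at most $\int_0^{R_0}x^{-\beta}\,\mathrm{d}x<\infty$, so $\sum_n\gamma_{n+1}G_n<\infty$ by \eqref{eq:Tsum}.

\step{Step 3. Conclusion.}
Since $M_n$ converges, \eqref{eq:move} now shows that $(\theta_n)$ is a Cauchy sequence. By Theorem~\ref{thm:weak} and continuity, its limit $\theta_\star$ satisfies $\nabla F(\theta_\star)=0$ and $F(\theta_\star)=F_\star$.
\end{proof}

\section*{Conclusion}

Two probabilistic facts drive the convergence of biased SGD on H\"older-smooth {\L}ojasiewicz landscapes: the supermartingale property of Lemma~\ref{lmm:basic} and the orthogonality bound of Lemma~\ref{lmm:noise}. The geometry of $F$ can then be used one path at a time, and global convergence no longer depends on a rate analysis. We have not revisited the best-iterate bounds, the iterate rates or the complexity corollaries of~\cite{Lou24}, and we make no claim that the threshold $\rho>2/\alpha$ is optimal.

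\appendix
\section{Ancillary Results}

The following facts are standard; see for instance \cite[Lemma~1]{Lei20}.

\begin{lemma}\label{lmm:Holder}
Under \Hy{h:F}, for all $\theta,v\in\R^m$,
\begin{enumerate}[\bf(i)]
\item $F(\theta+v)\leq F(\theta)+\nabla F(\theta)^\top v+L\|v\|^{1+\alpha}$;
\item $\|\nabla F(\theta)\|^{1+1/\alpha}\leq2(2L)^{1/\alpha}(F(\theta)-\inf F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \Hy{h:F} in the identity
\[
F(\theta+v)-F(\theta)-\nabla F(\theta)^\top v=\int_0^1\big(\nabla F(\theta+xv)-\nabla F(\theta)\big)^\top v\,\mathrm{d}x.
\]
For (ii), take $v$ in the direction of $-\nabla F(\theta)$ with $L\|v\|^\alpha=\frac12\|\nabla F(\theta)\|$. Then (i) gives $\inf F\leq F(\theta)-\frac12\|v\|\,\|\nabla F(\theta)\|$, which is the claim.
\end{proof}

\end{document}
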